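# M♮-Concave Function Maximization under Persistent Noise: Optimal Simple Regret and Near-Optimal Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing algorithms for maximizing M♮-concave (gross substitute) functions from noisy values rely on repeated queries returning fresh samples. We ask what is possible when the noise is *persistent*, so that each point has a single noisy value. For M♮-concave set functions with values in $[0,1]$, budget $K$, up to $\exp(K^{O(1)})$ items, and noise as large as the whole range, we give a polynomial-time algorithm with simple regret $O(1/K)$. This is optimal even among algorithms that read every noisy value. The previous polynomial-time guarantees, inherited from submodular maximization, lose a constant fraction of the optimum. Our result does not need monotonicity. It extends to the integer lattice with multiplicities up to $K^{1-c}$, and to adversarially corrupted values. We also show that the welfare of $n$ gross substitute bidders over $N$ items can be maximized with vanishing regret if $n=o(N/\log N)$, but not if $n=\Theta(N)$. Both algorithms rest on the fact that monotone bias does not accumulate in the greedy algorithm.

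## 1 Introduction

M♮-concave functions are the discrete concave functions of Murota and Shioura [14], and on the unit hypercube they coincide with gross substitute valuations [6, 11]. They permit exact optimization where general submodular functions permit only approximation. The greedy algorithm maximizes one such function, and ascending auctions allocate items among several.

Oki and Sakaue [15] showed that exact maximization survives stochastic noise. With $N$ items, budget $K$, and $T$ noisy queries, they obtain simple regret $O(K^{3/2}\sqrt{N/T})$. Their algorithm evaluates each candidate many times. This does not help if the values come from a fixed predictor, a stored table, or a respondent who always gives the same answer. We therefore ask:

> How well can an M♮-concave function be maximized if asking again returns the same wrong value?

For submodular functions, the standard remedy is to average over nearby sets [7], which preserves submodularity. The two main results of [15] suggest that this remedy should fail to preserve exactness.

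- A local average is a sum of M♮-concave functions, and maximizing a sum of three is already intractable.
- If we instead view the average as a perturbation of the objective, the robustness theorem of [15] charges the perturbation once per greedy step. Changing one item typically changes the value by about $1/K$, so the bound after $K$ steps is vacuous.

We show that a suitable choice of averages avoids both obstacles.

### 1.1 Our contribution

In Section 3, we show that adding an arbitrary *nondecreasing* function to an M♮-concave objective makes the local errors of the greedy algorithm telescope (Theorem 3.1). Averaging over deletions has such a bias when the algorithm adds items. Averaging over insertions has such a bias when it deletes items.

In Section 4, we obtain our main result, an $O(1/K)$-simple regret algorithm (Theorem 4.4). To average over deletions cheaply, we must first commit to $\Omega(K)$ items. We remove the cost of this commitment by $O(\log K)$ restarts at an intermediate size, and then search both upward and downward. The same algorithm tolerates $K^{O(1)}$ adversarially rewritten values.

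In Section 5, we turn to welfare maximization, which the greedy algorithm does not solve. An ascending auction on averaged values has regret $O((n\log N/N)^{1/4})$ for $n$ bidders (Theorem 5.1).

In Section 6, we prove lower bounds of $\Omega(1/K)$ and $\Omega(n/N)$ for the two problems. For $N\le K^{O(1)}$, the first also matches our dependence on the noise level. The two welfare rates do not match.

### 1.2 Related work

Hassidim and Singer [7] studied monotone submodular maximization under persistent noise and introduced averaging over subsets of a reserved set. They obtained ratios approaching $1-1/e$. They also obtained $1-O(1/K)$ by exhaustive search for constant $K$, and showed that a loss of order $1/K$ is unavoidable for submodular functions. Later work treats other averages and constraints [17, 10]. Bhawalkar et al. [4] give a general reduction that yields, up to lower-order terms, $1-1/e$ for monotone functions on matroids and $1/2$ for unconstrained non-monotone functions. We know of no better polynomial-time guarantee for M♮-concave functions in this model. The reduction does not carry over the exact greedy algorithm, because averaging does not preserve M♮-concavity (Remark 3.4).

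Small worst-case errors are studied in [8, 1] for submodular maximization and in [16] for welfare with nearly gross substitute bidders. Our errors are random or sparse, but may exceed the optimal value.

Theorem 3.1 is a short consequence of [15, Theorem 3.1]. Decompositions into an M♮-concave part and a monotone submodular part appear in Soma and Yoshida [18]. Our restarts resemble the down-up walk [2]. The auction is a variant of Kelso and Crawford's [11]. Bounding the number of rounds through price growth is familiar from matching and matroid auctions [3, 9], and charging items their marginal values at acquisition is familiar from streaming submodular matching [12].

## 2 Preliminaries

Let $V=\{1,\dots,N\}$, let $e_i$ be the $i$th unit vector, and put $e_0=\mathbf 0$. Write $x(S)=\sum_{i\in S}x(i)$. A function $f:\mathbb Z^V\to\mathbb R\cup\{-\infty\}$ with nonempty effective domain $\operatorname{dom}f$ is *M♮-concave* if, whenever $x,y\in\operatorname{dom}f$ and $x(i)>y(i)$, some $j$ with $x(j)<y(j)$ or $j=0$ satisfies

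$$f(x)+f(y)\le f(x-e_i+e_j)+f(y+e_i-e_j).\tag{1}$$

We identify a set $X$ with its indicator vector $\mathbf 1_X$, and write $X+j$ and $X-j$ for insertion and deletion. We use the following standard facts.

**Proposition 2.1** ([14]; [13, Chapters 6 and 8]). *Let $\phi$ be an M♮-concave set function.*

*(a) If $X,Y\in\operatorname{dom}\phi$ and $|X|<|Y|$, some $j\in Y\setminus X$ satisfies $\phi(X)+\phi(Y)\le\phi(X+j)+\phi(Y-j)$.*

*(b) $\phi$ is submodular.*

*(c) Adding a linear function or a concave function of $|X|$ preserves M♮-concavity. The latter may take the value $-\infty$, provided the domain stays nonempty. For $Z\in\operatorname{dom}\phi$, the functions $X\mapsto\phi(Z\cup X)$ on sets disjoint from $Z$, and $X\mapsto\phi(Z\setminus X)$ on subsets of $Z$, are M♮-concave.*

*(d) The conjugate $F(q)=\max_X\{\phi(X)-q(X)\}$ satisfies $F(q)+F(q')\ge F(q\vee q')+F(q\wedge q')$ for all real vectors $q,q'$.*

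For $X\in\operatorname{dom}\phi$, let $\mathcal N(X)$ consist of $X$ and all sets $X+j\in\operatorname{dom}\phi$.

**Proposition 2.2** (Oki and Sakaue [15, Theorem 3.1]). *Let $\phi$ be M♮-concave with $X_0=\emptyset\in\operatorname{dom}\phi$, and let $X_l\in\mathcal N(X_{l-1})$ for $l=1,\dots,k$. Then*

$$\phi(X_k)\ge\max_{|Y|\le k}\phi(Y)-\sum_{l=1}^k\Big(\max_{X\in\mathcal N(X_{l-1})}\phi(X)-\phi(X_l)\Big).$$

We also need a fixed-size form of a well-known sampling lemma [5].

**Lemma 2.3.** *Let $\psi:2^H\to\mathbb R_{\ge0}$ be submodular, and let $R$ be a uniformly random $\rho$-subset of $H$. Then $\mathbb E\psi(R)\ge(1-\rho/|H|)\psi(\emptyset)$.*

*Proof.* Order $H$ at random as $r_1,r_2,\dots$, and let $R_k=\{r_1,\dots,r_k\}$. Submodularity gives

$$\psi(R_{k+1})+\psi(R_{k-1})\le\psi(R_k)+\psi(R_{k-1}+r_{k+1}).$$

Both sets on the right are uniform $k$-subsets. Hence $k\mapsto\mathbb E\psi(R_k)$ is concave, and it is nonnegative at $k=|H|$. ∎

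### 2.1 Basic setup

As in [15], the objective is an unknown M♮-concave function $f:\mathbb Z^V\to[0,1]\cup\{-\infty\}$ with $\mathbf 0\in\operatorname{dom}f\subseteq\mathbb Z_{\ge0}^V$. The learner has a membership oracle for

$$\mathcal X=\{x\in\operatorname{dom}f:x(V)\le K\}.$$

By lowering $K$, we may assume that $\mathcal X$ contains a point with $x(V)=K$. Let $L\le K$ be a known upper bound on the entries of points in $\mathcal X$. Set functions have $L=1$, and unconstrained set functions also have $K=N$.

A query at $x\in\mathcal X$ returns the entry $\tilde f(x)$ of a *table* fixed in advance. We consider two models.

- **Persistent noise.** We have $\tilde f(x)=f(x)+\xi_x$, where the $\xi_x$ are independent and $\sigma$-sub-Gaussian for a known $\sigma\ge1$. That is, $\mathbb Ee^{\lambda\xi_x}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. For example, each entry may be a single bit with mean $f(x)$.
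- **Corruption.** The table has values in $[0,1]$ and differs from $f$ in at most $C$ adversarially chosen entries, for a known $C\ge1$.

The *simple regret* of an output $\hat x\in\mathcal X$ is $\mathrm{OPT}-\mathbb Ef(\hat x)$, where $\mathrm{OPT}=\max_{\mathcal X}f$.

**Passing to sets.** Replace each item by $L$ copies, and let $\pi(X)\in\mathbb Z^V$ count the copies in a set $X$. Then $f\circ\pi$ is M♮-concave. To see this, take a copy of $i$ in $X\setminus Y$. If $Y\setminus X$ also contains a copy of $i$, exchange the two. Otherwise $\pi(X)(i)>\pi(Y)(i)$, and (1) applies.

By Proposition 2.1(c), we may further restrict to $|X|\le K$. We write $f(X)$ for the resulting function and $\tilde f(X)$ for $\tilde f(\pi(X))$, and call sets in the domain *feasible*. Feasible sets are closed under taking subsets, by (1) with $y=\mathbf 0$. Each extends to a feasible set of size $K$, by Proposition 2.1(a). Let $\mathrm{OPT}_k$ be the maximum of $f$ over sets of size $k$.

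## 3 Robustness of greedy maximization to monotone bias

This section studies the greedy algorithm when it follows a biased objective. The bias need not be submodular.

**Theorem 3.1.** *Let $\phi$ be M♮-concave with $X_0=\emptyset\in\operatorname{dom}\phi$. Let $b:\operatorname{dom}\phi\to\mathbb R$ be nondecreasing, and put $g=\phi+b$. Suppose that, for $l=1,\dots,k$,*

$$X_l\in\mathcal N(X_{l-1})\quad\text{and}\quad g(X_l)\ge\max_{X\in\mathcal N(X_{l-1})}g(X)-\gamma.$$

*Then*

$$g(X_k)\ge\max_{|Y|\le k}\phi(Y)+b(\emptyset)-k\gamma.$$

*The same holds with $|Y|=k$ in the conclusion if $X$ itself is excluded from each $\mathcal N(X)$.*

*Proof.* Every $X\in\mathcal N(X_{l-1})$ has $b(X)\ge b(X_{l-1})$, so

$$\phi(X)-\phi(X_l)=g(X)-g(X_l)+b(X_l)-b(X)\le\gamma+b(X_l)-b(X_{l-1}).$$

The errors in Proposition 2.2 therefore sum to at most $k\gamma+b(X_k)-b(\emptyset)$, which proves the first claim.

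For the second, add $M|X|$ to both $\phi$ and $g$. For large $M$, every insertion is better than staying at $X_{l-1}$, so the first claim applies. Subtracting $Mk$ gives the result. ∎

### 3.1 Local averages

Fix integers $1\le\rho\le h$ and put $\alpha=\rho/h$. A *probe* is a pair $(Z,H)$ such that $|H|=h$, the set $Z\cup H$ is feasible, and either $H\subseteq Z$ or $H\cap Z=\emptyset$. We call $H$ the *pool*. Define

$$A_Hf(Z)=\binom h\rho^{-1}\sum_{R\subseteq H,\ |R|=\rho}f(Z\triangle R),\qquad b_H(Z)=A_Hf(Z)-f(Z).$$

The learner can compute the corresponding average $A_H\tilde f(Z)$ using only feasible queries. Let

$$\eta=\max_{\text{probes }(Z,H)}\big|A_H\tilde f(Z)-A_Hf(Z)\big|.\tag{2}$$

**Lemma 3.2.** *Let $(Z,H)$ and $(Z',H)$ be probes.*

*(i) We have $b_H(Z)\ge-\alpha f(Z)$.*

*(ii) We have $b_H(Z')\ge b_H(Z)$ if $H\subseteq Z\subseteq Z'$, and also if $Z'\subseteq Z$ and $H\cap Z=\emptyset$.*

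*Proof.* For both kinds of probe, $R\mapsto f(Z\triangle R)$ is nonnegative and submodular on $2^H$. Lemma 2.3 gives (i). In the two cases of (ii), submodularity gives, respectively,

$$f(Z'\setminus R)+f(Z)\ge f(Z')+f(Z\setminus R),\qquad f(Z'\cup R)+f(Z)\ge f(Z')+f(Z\cup R).$$

Averaging over $R$ proves (ii). ∎

For a probe $(Z_0,H)$, the procedure $\mathrm{Sweep}(Z_0,H)$ returns a chain of sets starting with $Z_0$.

- If $H\subseteq Z_0$, it moves *upward*, making one feasible insertion at a time until the size is $K$.
- If $H\cap Z_0=\emptyset$, it moves *downward*, making one deletion at a time until the set is empty.

Each move maximizes $A_H\tilde f$, and the pool stays fixed throughout.

**Corollary 3.3.** *Let $Z$ belong to $\mathrm{Sweep}(Z_0,H)$. Let $Y$ be feasible with $|Y|=|Z|$, where $Y\supseteq Z_0$ for an upward sweep and $Y\subseteq Z_0$ for a downward sweep. Then*

$$A_Hf(Z)\ge f(Y)-\alpha-2K\eta.$$

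*Proof.* Apply the second part of Theorem 3.1 to $\phi(X)=f(Z_0\triangle X)$ and $b(X)=b_H(Z_0\triangle X)$. Here $X$ ranges over sets disjoint from $Z_0$ in the upward case, and over subsets of $Z_0$ in the downward case. Proposition 2.1(c) shows that $\phi$ is M♮-concave. Lemma 3.2 shows that $b$ is nondecreasing and $b(\emptyset)\ge-\alpha$. By (2), we may take $\gamma=2\eta$. ∎

**Remark 3.4.** The average itself need not be M♮-concave. Let $f$ be the rank function of the vectors $u,v,w,u+v,u+w$, where $u,v,w$ are independent. Let $H$ consist of the last two vectors, let $\rho=1$, and put $g(X)=A_Hf(X\cup H)$. Then $g(\{u\})+g(\{v,w\})=5$, while both exchanges allowed by Proposition 2.1(a) give $4.5$.

## 4 Maximization under persistent noise

Corollary 3.3 gives a loss of $O(\rho/K)$ when the pool has $\Omega(K)$ elements. An upward sweep keeps those elements, however, and they may be poor choices. Moreover, a non-monotone function may have a maximizer that is too small to contain such a pool.

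Algorithm 1 handles both problems by first optimizing at size about $2K/3$. At this size, large pools exist both inside and outside every feasible set. Assume $K\ge3$, put $h=\lfloor K/3\rfloor\ge K/5$, and let $1\le\rho\le h$.

> **Algorithm 1: Restarted sweeps**
>
> 1. Choose any feasible set $W_0$ of size $2h$.
> 2. For $s=1,\dots,J$, where $J=\lceil\log_2K\rceil$:
>    - Choose a uniformly random $h$-subset $S$ of $W_{s-1}$.
>    - Let $Z$ be the set of size $2h+\rho$ in $\mathrm{Sweep}(S,S)$.
>    - Set $W_s=Z\setminus R$ for a uniformly random $\rho$-subset $R$ of $S$.
> 3. Choose probes $(W_J,H_{\rm in})$ and $(W_J,H_{\rm out})$ with $H_{\rm in}\subseteq W_J$ and $H_{\rm out}\cap W_J=\emptyset$. Run a sweep from each.
> 4. Among the probes $(Z,H)$ on these two chains, choose one maximizing $A_H\tilde f(Z)$. Output $Z\triangle R$ for a uniformly random $\rho$-subset $R$ of $H$.

The pool $H_{\rm out}$ exists because $3h\le K$. For a feasible set $W$, define its *deficit* by $d(W)=\mathrm{OPT}_{|W|}-f(W)$. For a feasible $h$-set $S$, let

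$$\Phi(S)=\max\{f(Y):Y\supseteq S,\ |Y|=2h\}.$$

The first lemma shows that an exact restart would halve the expected deficit.

**Lemma 4.1.** *If $W$ is a feasible $2h$-set and $S$ is a uniformly random $h$-subset of $W$, then $\mathbb E\Phi(S)\ge\mathrm{OPT}_{2h}-d(W)/2$.*

*Proof.* The restriction of $f$ to sets of size $2h$ is M♮-concave. Apply Proposition 2.1(d) to its conjugate, with $q=-M\mathbf 1_S$ and $q'=-M\mathbf 1_{W\setminus S}$ for large $M$. After cancelling $2Mh$, we obtain

$$\Phi(S)+\Phi(W\setminus S)\ge\mathrm{OPT}_{2h}+f(W).$$

The sets $S$ and $W\setminus S$ have the same distribution, so the claim follows. ∎

The second lemma shows that it suffices to be nearly optimal at one size.

**Lemma 4.2.** *For every feasible $W$, some feasible subset or superset $Y$ of $W$ satisfies $f(Y)\ge\mathrm{OPT}-d(W)$.*

*Proof.* Let $k=|W|$. If $k<K$, apply Proposition 2.1(a) to $W$ and an optimal $(k+1)$-set. For some $j\notin W$, this gives

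$$f(W)+\mathrm{OPT}_{k+1}\le f(W+j)+\mathrm{OPT}_k,$$

that is, $d(W+j)\le d(W)$. If $k>0$, applying it to an optimal $(k-1)$-set and $W$ gives $j\in W$ with $d(W-j)\le d(W)$. Repeat the appropriate step until the set has the size of a global maximizer. ∎

We can now bound the regret for an arbitrary table.

**Theorem 4.3.** *For every fixed table, Algorithm 1 has simple regret at most $26\rho/K+8K\eta$. It makes $O(NLK^{\rho+1}\log K)$ queries.*

*Proof.* Consider iteration $s$, condition on $S$, and let $Y$ attain $\Phi(S)$. Since $3h\le K$, there is a probe $(Y,H)$ with $H\cap Y=\emptyset$. By Lemma 3.2(i), some feasible superset of $Y$ of size $2h+\rho$ has value at least $\Phi(S)-\alpha$. Corollary 3.3 then gives

$$\mathbb E[f(W_s)\mid S]=A_Sf(Z)\ge\Phi(S)-2\alpha-2K\eta.$$

Together with Lemma 4.1, this yields

$$\mathbb Ed(W_s)\le\tfrac12\mathbb Ed(W_{s-1})+2\alpha+2K\eta.$$

Since $d(W_0)\le1$, we obtain $\mathbb Ed(W_J)\le1/K+4\alpha+4K\eta$.

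By Lemma 4.2 and Corollary 3.3, one of the two final chains contains a probe with

$$A_Hf(Z)\ge\mathrm{OPT}-d(W_J)-\alpha-2K\eta.$$

The selection in Step 4 loses at most another $2\eta$. Given the selected probe, the expected value of the output is exactly $A_Hf(Z)$. The regret is thus at most $1/K+5\alpha+(6K+2)\eta$, and the bound follows from $\alpha\le5\rho/K$.

There are $J+2$ sweeps. Each computes $O(KNL)$ averages of at most $K^\rho$ entries. ∎

It remains to choose $\rho$. Since (2) is a maximum over all probes, the adaptivity of the algorithm causes no difficulty.

**Theorem 4.4.** *Fix $c\in(0,1]$ and suppose $L\le K^{1-c}$. Put $Q=\sigma^2K^5\ln(NL+1)$ under persistent noise, and $Q=CK^2$ under corruption. Let*

$$\rho=\left\lceil\frac{2\ln Q}{c\ln K}\right\rceil,$$

*and assume $5\rho\le K^{c/2}$. Then Algorithm 1 runs in time $\mathrm{poly}(N,K,Q)$ and has simple regret at most $46\rho/K$.*

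*In particular, simple regret $O(1/K)$ is attainable in time $\mathrm{poly}(N,K)$ under persistent noise with $\sigma,\log N\le K^{O(1)}$, and under corruption with $C\le K^{O(1)}$.*

*Proof.* Fix a probe $(Z,H)$. At most $L^\rho$ choices of $R$ give the same vector $\pi(R)$, and $\binom h\rho\ge(h/\rho)^\rho$. Hence $A_H\tilde f(Z)$ is a convex combination of distinct table entries, each with weight at most

$$(\rho L/h)^\rho\le(5\rho K^{-c})^\rho\le K^{-c\rho/2}\le1/Q.$$

Under corruption, this gives $\eta\le C/Q=K^{-2}$.

Under persistent noise, the squared weights sum to at most $1/Q$, so the error of each probe is $(\sigma/\sqrt Q)$-sub-Gaussian. There are $P\le(NL+1)^{2K}$ probes. The sub-Gaussian maximal inequality gives

$$\mathbb E\eta\le\sigma\sqrt{\frac{2\ln(2P)}Q}\le\sigma\sqrt{\frac{6K\ln(NL+1)}Q}=\frac{\sqrt6}{K^2}.$$

In both models, Theorem 4.3 bounds the regret by $(26\rho+20)/K\le 46\rho/K$. The running time follows from $K^\rho\le KQ^{2/c}$.

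In the last assertion, $\rho=O(1)$. The assumption on $\rho$ then holds for all large $K$, and for bounded $K$ any feasible output suffices. ∎

**Remark 4.5.** The literature on submodular functions often uses multiplicative noise, $\tilde f(x)=\zeta_xf(x)$, for a nonnegative $f$ of unknown scale. If the variables $\zeta_x-1$ are independent and $\sigma$-sub-Gaussian, dividing by $\mathrm{OPT}$ gives our model. Algorithm 1 is unaffected by scaling, so its expected approximation ratio is $1-O(\rho/K)$.

## 5 Welfare maximization under persistent noise

This section applies Theorem 3.1 inside an auction.

**Problem setting.** There are $n$ bidders with nondecreasing M♮-concave valuations $v_a:2^V\to\mathbb R_{\ge0}$, and $N\ge2$. The welfare of disjoint bundles $(Y_a)$ is $\sum_av_a(Y_a)$, and its maximum is $\mathrm{OPT}\le1$. Each valuation is given by its own table with persistent $\sigma$-sub-Gaussian noise. The regret is $\mathrm{OPT}$ minus the expected welfare of the output.

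**Theorem 5.1.** *There is a $\mathrm{poly}(n,N,\sigma)$-time algorithm with regret $O\big((n\log(\sigma N)/N)^{1/4}\big)$.*

### 5.1 Proof of Theorem 5.1

Put $Q=\sigma^2N^7$ and $\varepsilon=(n\log_2Q/N)^{1/4}$. We may assume $\varepsilon\le1/2$, since otherwise the claim is trivial. Let $\rho$ be the least positive integer with $\varepsilon^{-3\rho}\ge Q$, and let $h=\lceil\rho\varepsilon^{-3}\rceil$. Using $8\le\varepsilon^{-3}\le N$, we get $\rho\le\log_2Q$ and

$$\alpha=\rho/h\le\varepsilon^3,\qquad nh\le2\varepsilon N,\qquad Q\le\binom h\rho\le(2e\varepsilon^{-3})^\rho\le(QN)^2.\tag{3}$$

Give the bidders uniformly random disjoint pools $H_1,\dots,H_n$ of size $h$, and let $U$ be the set of remaining items. For $X\subseteq U$, define

$$f_a(X)=v_a(X\cup H_a),\qquad g_a(X)=A_{H_a}v_a(X\cup H_a).$$

Let $\tilde g_a$ be the same average of the table. In this section, let $\eta=\max_{a,X}|\tilde g_a(X)-g_a(X)|$.

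The function $g_a$ is nonnegative and submodular. By Lemma 3.2 and the monotonicity of $v_a$,

$$g_a-f_a\text{ is nondecreasing, with values in }[-\alpha v_a(H_a),\,0].\tag{4}$$

Put $\delta_a=\alpha v_a(H_a)+2N\eta$ and $\delta=\sum_a\delta_a$. Given the pools, $\eta$ is a maximum over at most $n2^N$ averages, so (3) gives $\mathbb E\eta=O(N^{-3})$. Since $\sum_av_a(H_a)\le1$ and $n\le N$, we have $\mathbb E\delta=O(\varepsilon^3)$.

> **Algorithm 2: Auction on averaged values**
>
> Start with bundles $X_a=\emptyset$ and prices $p_j=0$ for $j\in U$. Run $J=\lceil\varepsilon^{-2}\rceil$ rounds, in each of which every bidder takes one turn. In her turn, bidder $a$ repeats the following.
>
> 1. For $j\in U\setminus X_a$, compute the bid $m(j)=\tilde g_a(X_a+j)-\tilde g_a(X_a)$.
> 2. If no item has $m(j)>p_j$, end the turn.
> 3. Otherwise choose $j$ maximizing $m(j)-p_j$. Move it into $X_a$, taking it from its holder if there is one, and increase $p_j$ by $\varepsilon m(j)$.
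>
> Output the bundles $X_a\cup H_a$ held at the start of a uniformly random round.

By (3), the running time is polynomial.

For a held item $j$, let $m_j$ be the bid at its latest acquisition. Define the *personal prices* of bidder $a$ by $q^a_j=p_j-\varepsilon m_j$ for $j\in X_a$, and $q^a_j=p_j$ otherwise. They satisfy $0\le q^a\le p$ and do not change during her own turn. Let $u_a(Y)=f_a(Y)-q^a(Y)$ and

$$\kappa_a=\max_{Y\subseteq U}u_a(Y)-\max_{X_a\subseteq Y\subseteq U}u_a(Y).$$

**Lemma 5.2.** *At all times, $\kappa_a\le J\delta_a$. Immediately after each turn of bidder $a$, we have $u_a(X_a)\ge\max_Yu_a(Y)-J\delta_a$.*

*Proof.* Initially $\kappa_a=0$. Suppose another bidder takes an item $j$. This first removes $j$ from $X_a$ if it was there, which cannot increase $\kappa_a$. It then raises $q^a_j$ by some $t\ge0$. Let $F$ be the conjugate of $f_a$, and let $q$ be the personal prices before the increase. Since now $j\notin X_a$, Proposition 2.1(d) gives

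$$F(q+te_j)-F(q+te_j-M\mathbf 1_{X_a})\le F(q)-F(q-M\mathbf 1_{X_a}).$$

For large $M$, this says that the increase does not raise $\kappa_a$ either.

Now consider a turn of bidder $a$ that changes her bundle from $X$ to $X'$, and pad it to $N$ steps with idle steps. Apply Theorem 3.1 to $Y\mapsto u_a(X\cup Y)$, with bias $Y\mapsto(g_a-f_a)(X\cup Y)$ and $\gamma=2\eta$. By (4),

$$u_a(X')\ge\max_{Y\supseteq X}u_a(Y)-\delta_a.$$

Thus both $\max_Yu_a(Y)-u_a(X')$ and the new $\kappa_a$ are at most the old $\kappa_a$ plus $\delta_a$. Each bidder has $J$ turns. ∎

**Lemma 5.3.** *At all times,*

$$p(U)\le\sum_aq^a(X_a)+\varepsilon(1+\delta)\le2+(J+1)\delta.$$

*Proof.* Order $X_a$ by the time of latest acquisition. When bidder $a$ acquired an item, she held all its predecessors in this order. Submodularity of $g_a$ and (4) therefore give

$$\sum_{j\in X_a}m_j\le g_a(X_a)-g_a(\emptyset)+2N\eta\le f_a(X_a)+\delta_a.$$

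Items that nobody holds have price zero, and $\sum_af_a(X_a)\le1$. This proves the first inequality.

Let $Y$ maximize $u_a$ among supersets of $X_a$. Lemma 5.2 gives $u_a(Y)\ge u_a(Y\setminus X_a)-J\delta_a$. By submodularity and nonnegativity,

$$q^a(X_a)\le f_a(Y)-f_a(Y\setminus X_a)+J\delta_a\le f_a(X_a)+J\delta_a.$$

Summing over $a$ proves the second inequality. ∎

*Proof of Theorem 5.1.* Let $(O_a^*)$ be an optimal allocation, and put $O_a=O^*_a\cap U$. Fix a round. Let $X_a^0$ be bidder $a$'s bundle at its start, and let $X_a^+$ and $q^a$ be her bundle and personal prices just after her turn. Let $p$ be the prices at the end of the round, and let $D$ be the total price increase during the round.

Since $q^a\le p$, Lemma 5.2 gives

$$\sum_af_a(O_a)\le\sum_af_a(X_a^+)+p(U)-\sum_aq^a(X_a^+)+J\delta.$$

At the end of the round, bidder $a$ holds a subset of $X_a^+$, and her personal prices on that subset are unchanged. Lemma 5.3 therefore gives

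$$p(U)-\sum_aq^a(X_a^+)\le\varepsilon(1+\delta).$$

She begins her turn with some $X_a^-\subseteq X_a^0$, and her accepted bids sum to $B_a=\tilde g_a(X_a^+)-\tilde g_a(X_a^-)$. By (4) and monotonicity, $f_a(X_a^+)\le f_a(X_a^0)+B_a+\delta_a$. Since $\varepsilon\sum_aB_a=D$, we obtain

$$\sum_af_a(O_a)-\sum_af_a(X_a^0)\le D/\varepsilon+\varepsilon(1+\delta)+(J+1)\delta.$$

By Lemma 5.3, the average of $D$ over the rounds is at most $(2+(J+1)\delta)/J$. The average of the right-hand side is thus $O(\varepsilon+\delta/\varepsilon^2)$, whose expectation is $O(\varepsilon)$.

Finally, $V\setminus U$ is a uniformly random $nh$-subset of $V$. Applying Lemma 2.3 to $R\mapsto v_a(O_a^*\setminus R)$ and using (3) gives

$$\mathbb E\sum_af_a(O_a)\ge\mathbb E\sum_av_a(O_a)\ge(1-2\varepsilon)\mathrm{OPT}.$$

The regret is therefore $O(\varepsilon)$. ∎

## 6 Lower bounds

The bounds in this section hold for algorithms that read the entire table and have unlimited time. The noise is Gaussian with variance $\sigma^2\ge1$. We use the usual two-point argument.

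**Lemma 6.1.** *Suppose that the noiseless tables of two instances have squared Euclidean distance at most $\sigma^2$, and that the two regrets of every fixed output sum to at least $\beta$. Then every algorithm has expected regret at least $\beta/4$ on one of the instances.*

*Proof.* The noisy tables have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, the two output distributions have common mass at least $1/2$. The two expected regrets therefore sum to at least $\beta/2$. ∎

**Theorem 6.2.** *Let $1\le r\le K/2$ be an integer with $(N+1)^{2(r-1)}\le\sigma^2$. Every algorithm has worst-case simple regret at least $r/(12K)$ on each of the following classes:*

*(i) M♮-concave functions on any given feasible region $\mathcal X$ as in Section 2.1;*

*(ii) nondecreasing M♮-concave set functions under the constraint $|X|\le K$, where $N\ge2K$.*

*The same holds under corruption if $(N+1)^{2(r-1)}\le C$.*

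*Proof.* For (i), write $t=x(V)$ and define, on $\mathcal X$,

$$f_0(x)=\frac{K-t}K,\qquad f_1(x)=\frac{K-r-|t-r|}K.$$

Both are concave functions of $x(V)$ on $\mathcal X$, and hence M♮-concave. They take values in $[0,1]$. The regrets of $x$ are $t/K$ and $|t-r|/K$, which sum to at least $r/K$. The functions differ only where $t\le r-1$, and there are at most $(N+1)^{r-1}$ such points.

For (ii), fix a $K$-set $B$, write $t=|B\setminus X|$, and define

$$f_0(X)=\frac{2|X|+K-t}{3K},\qquad f_1(X)=\frac{2|X|+K-r-|t-r|}{3K}.$$

Each is a linear function plus a concave function of $|X\cap B|$, and hence M♮-concave [13, Section 6.3]. Both are nondecreasing, with values in $[0,1]$. Their optimal values are $1$ and $1-r/(3K)$, so the regrets of $X$ sum to at least $(t+|t-r|)/(3K)\ge r/(3K)$. The functions differ only where $t\le r-1$, which implies $|X\triangle B|\le2(r-1)$. There are at most $(N+1)^{2(r-1)}$ such sets.

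In both cases, each entry differs by at most $1$, so Lemma 6.1 applies. Under corruption, the adversary can present the table $f_0$ for both instances. ∎

The choice $r=1$ is admissible whenever $K\ge2$, so the $O(1/K)$ bound is optimal. If $N\le K^{O(1)}$, the largest admissible $r$ is $\Omega(\rho)$ for the radius $\rho$ of Theorem 4.4. This gives the dependence on $\sigma$ and $C$ as well.

**Corollary 6.3.** *Under the assumptions of Theorem 4.4 and $N\le K^{O(1)}$, the minimax simple regret on every feasible region is*

$$\Theta\!\left(\frac{\log(\sigma K)}{K\log K}\right)\text{ under persistent noise},\qquad\Theta\!\left(\frac{\log(CK)}{K\log K}\right)\text{ under corruption}.$$

**Remark 6.4.** Some restriction on $L$ and $N$ is necessary in Theorem 4.4, even for $\sigma=1$.

If $N=1$ and $L=K$, the functions in (i) have squared distance at most $4r^3/K^2$. Taking $r=\lfloor K^{2/3}/2\rfloor$ gives regret $\Omega(K^{-1/3})$.

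For the restriction on $N$, let a feasible set consist of any subset of $K-1$ fixed items and at most one other item. Let $f(X)$ indicate whether $X$ contains one hidden item of the latter kind. Two such functions differ in $2^K$ entries, so Fano's inequality gives constant regret once $\log N$ exceeds a large constant times $2^K$.

Finally, vanishing regret for welfare requires many items per bidder.

**Theorem 6.5.** *If $n\ge2$ divides $N$, every algorithm for welfare maximization has worst-case regret at least $n/(12N)$.*

*Proof.* Partition $V$ into sets $B_1,\dots,B_n$ of size $k=N/n$. For $\theta\in\{0,1\}$, let

$$v_a^\theta(X)=\frac{|X\cap B_a|+2\big(\min\{|X|,k\}-\theta\,\mathbb 1[X=B_a]\big)}{3N}.$$

The expression in parentheses is a matroid rank function. For $\theta=1$, it equals $\min\{k,\ |X\setminus B_a|+\min\{|X\cap B_a|,k-1\}\}$. The valuations are therefore nondecreasing and M♮-concave. The two instances differ in $n$ entries, each by $2/(3N)$.

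Measure welfare in units of $1/(3N)$. For $\theta=0$, the optimum is $3N$. For $\theta=1$, it is at least $3N-n$, which is attained by passing one item from each $B_a$ cyclically to the next bidder.

Consider an allocation $(X_a)$ in which exactly $s$ bidders have $X_a=B_a$. Its regret for $\theta=0$ is

$$\ell=\sum_a|B_a\setminus X_a|+2\sum_a\max\{k-|X_a|,0\}.$$

Each of the other $n-s$ bidders either misses an item of $B_a$ or holds more than $k$ items. The number holding more than $k$ items is at most $\sum_a\max\{k-|X_a|,0\}$, so $\ell\ge n-s$. The regret for $\theta=1$ is at least $\ell+2s-n\ge s$. The two regrets thus sum to at least $n$ units, and Lemma 6.1 applies with $\beta=n/(3N)$. ∎

## 7 Conclusion and discussion

Under the conditions of Theorem 4.4, losing the ability to resample costs $\Theta(1/K)$ in M♮-concave maximization at polynomial noise levels, and this limit is attainable in polynomial time. Local averaging destroys M♮-concavity, but with a suitably placed pool its bias is monotone, and the greedy algorithm pays for it only once.

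Three questions remain open. First, the optimal welfare regret lies between order $n/N$ and order $(n\log N/N)^{1/4}$. Second, we do not know the rate on the lattice when there are many items but a single item can fill the budget. Third, we have treated large noise. For $\sigma\ll1/K$, it would be interesting to know whether polynomially many queries can achieve regret close to $\sigma$, avoiding the factor $K$ that arises from summing local errors.
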